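\documentclass[letterpaper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{A global reconstruction theorem for the bulk--surface heat equation with monotone surface reactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

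\begin{abstract}
We reconstruct the final state of a scalar bulk--surface heat equation on a smooth bounded domain from an observation on an arbitrary nonempty open subset of the bulk, the initial datum being unknown. The bulk equation is linear. The dynamic boundary condition contains surface diffusion and a reaction that is dissipative up to a term of one-sided growth rate $L$. Allen--Cahn, logarithmic and obstacle reactions are included. We construct an exact, globally Lipschitz reconstruction operator. Its Lipschitz bound depends on the reaction only through $L$, and no bound on the unknown solution is required. For fixed geometry and coefficients and observation time $T_0$, the bound is $\exp(C(1+1/T_0+\sqrt L))$. This order is optimal for $T_0\leq1$ when the observed region stays away from the boundary. A globally convergent iteration reaches accuracy $\varepsilon$, relative to the size of the solution, with $O(\log(1/\varepsilon))$ exact forward solves and linear least-squares solves. We also obtain a norm convergence rate for Tikhonov penalization, and show that the uniform stability estimate fails in small time for two-component systems in a ball.
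\end{abstract}

\medskip
\noindent{\bf MSC Classifications (2020):} 35R30, 35K61, 47H05, 93B07.

\section{Introduction}

The present state of a diffusion process can be recovered from measurements in a small region even when its initial state is unknown. Puel \cite{Puel} showed that for linear parabolic equations this problem is well posed and dual to null controllability; see also \cite{GOP}. Ram\'irez-Ganga \cite{RG} carried the method over to dynamic boundary conditions of Wentzell type. For the linear system, that paper gives a formula for the final state \cite[Theorem~2.4]{RG} and proves weak convergence of a penalized version of it \cite[Theorem~2.11]{RG}. For an Allen--Cahn surface reaction it proposes a Picard loop and sketches a convergence proof \cite[Theorem~5.2]{RG}. That argument assumes an $L^\infty$ bound on the unknown surface state and a smallness condition involving the Lipschitz constant of the reaction.

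Many surface reactions of interest have no global Lipschitz constant. Radiative cooling grows like a power of the temperature. Phase-field models use cubic terms, logarithmic terms that blow up at the pure phases, or multivalued obstacle terms \cite{CC}. These reactions are all monotone up to a linear term. We therefore consider
\begin{equation}\label{eq:state}
\begin{cases}
\partial_tu-\Delta u=f&\text{in }\Omega\times(0,T_0),\\
\beta\,\partial_tp+\partial_nu-\delta\Delta_\Gamma p+\partial j(x,p)\ni b(t,x,p)+f_\Gamma&\text{on }\Gamma\times(0,T_0),\\
u|_\Gamma=p&\text{on }\Gamma\times(0,T_0).
\end{cases}
\end{equation}
Here $\Omega$ is a smooth bounded domain with boundary $\Gamma$, the unknowns are real valued, $\beta>0$ and $0<\delta\leq1$. The potential $j\geq0$ is convex in $p$, with no growth restriction. The function $b$ is Lipschitz in $p$ with $\partial_pb\leq\beta L$. The linear system of \cite{RG} is the case $\delta=1$, $j=b=0$. The bulk state is observed on a nonempty open set $\omega\subset\Omega$. Put
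\begin{equation}\label{eq:K}
\kappa:=1+\frac\beta\delta,\qquad
K:=\exp\Big(C\Big(1+\frac{\kappa}{T_0}+\sqrt{\kappa L}\Big)\Big),\qquad C=C(\Omega,\omega).
\end{equation}
Under the hypotheses (H1)--(H2) of Section~\ref{ssec:setting}, we prove the following.
\begin{enumerate}
\item A \emph{nonlinear reconstruction formula} (Theorem~\ref{thm:main}). There is a $K$-Lipschitz operator $\cR$, defined on all $L^2$ data, such that $U(T_0)=\cR(u|_\omega)$ for every solution $U=(u,p)$. The constant $K$ does not involve $j$, the Lipschitz constant of $b$, or the size of $U$.

\item A \emph{globally convergent iteration} (Algorithm~\ref{alg:main}). With at most $C\log(K/\varepsilon)$ forward solves and linear least-squares solves, it returns $U(T_0)$ up to $K$ times the noise plus $\varepsilon\max_t\|U(t)\|$. It needs no initial guess and no smallness condition.

\item A \emph{rate for the penalized scheme} (Theorem~\ref{thm:pen}). With exact data and penalty $\alpha$, the error is $O(\alpha^{1/2})$ in norm. The reconstruction formula of \cite{RG} and its consistency statement follow as special cases.

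\item \emph{Optimality} (Section~\ref{sec:sharp}). For fixed $\beta,\delta$, for $T_0\leq1$ and for $\overline\omega\subset\Omega$, the orders $1/T_0$ and $\sqrt L$ in \eqref{eq:K} cannot be lowered. For two-component systems in a ball, no such uniform estimate holds in small time.
\end{enumerate}

The closest earlier results rest on the Carleman estimate of Maniar, Meyries and Schnaubelt \cite{MMS}, who treated bounded potentials and globally Lipschitz nonlinearities. Drift terms, explicit costs and further semilinear problems are studied in \cite{KM,BCMO,KMO}; see the survey \cite{CM}, and \cite{FGGP} for slightly superlinear static boundary conditions. These works allow lower-order terms in the bulk, which we do not. On the other hand, they absorb a surface potential $c$ by enlarging the Carleman parameter. For the Wentzell problem this produces a factor $\exp(C\|c\|_\infty^{2/3})$, whatever the sign of $c$. For a difference of two Allen--Cahn solutions the factor grows with their amplitude, and for an obstacle it is not defined. To our knowledge, neither a stability estimate nor a reconstruction method for \eqref{eq:state} that is uniform in the monotone part of the reaction has appeared in the literature.

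The difficulty is that a surface state which oscillates quickly in time is almost invisible from $\omega$, and energy estimates do not exclude such oscillations (Proposition~\ref{prop:system}). We exclude them by a bound on the time increments of a difference of solutions in which the size of the reaction does not appear (Lemma~\ref{lem:diff}). Its proof combines the idea of Kato's inequality \cite{Kato} with testing by the solution at a frozen time, in the spirit of Alt and Luckhaus \cite{AL}. Our Carleman computation is that of Fursikov and Imanuvilov \cite{FI}, with the boundary terms retained as in \cite{MMS}.

The algorithm alternates a nudged forward solve with a linear correction, much as a two-grid method alternates a smoother with a coarse correction. Nudging is a standard tool in data assimilation \cite{AOT,DHPZ}. Contractions built from Carleman weights appear in \cite{BBE,LN,Le}. There the weight absorbs a two-sided bound on the lower-order terms, which is not available here. Finally, we chain time windows of geometrically varying length, following Lebeau and Robbiano \cite{LR} and Miller \cite{Miller}.

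\section{Problem formulation and main results}

\subsection{The nonlinear problem and functional setting}\label{ssec:setting}

Let $\Omega\subset\R^d$, $d\geq2$, be bounded, open and connected, with $C^\infty$ boundary $\Gamma$. Let $\omega\subset\Omega$ be open and nonempty. Fix $T_0,\beta>0$, $\delta\in(0,1]$, $L\geq0$, $f\in L^2(\Omega\times(0,T_0))$ and $f_\Gamma\in L^2(\Gamma\times(0,T_0))$. We assume throughout:
\begin{itemize}
\item[(H1)] $j:\Gamma\times\R\to[0,\infty]$ is Borel, $j(x,\cdot)$ is convex and lower semicontinuous, and $j(x,0)=0$.
\item[(H2)] $b:(0,T_0)\times\Gamma\times\R\to\R$ is measurable, vanishes at $p=0$, is Lipschitz in $p$ uniformly in $(t,x)$, and satisfies
\[
\big(b(t,x,p_1)-b(t,x,p_2)\big)(p_1-p_2)\leq\beta L\,(p_1-p_2)^2 .
\]
\end{itemize}

\begin{remark}\label{rmk:examples}
These hypotheses cover every continuous surface reaction $\mathcal N(p)$ for which $\mathcal N(p)-\beta Lp$ is nonincreasing. Take $b=\beta Lp$ and $j'=\beta Lp-\mathcal N+\mathcal N(0)$, and add $\mathcal N(0)$ to $f_\Gamma$. The Allen--Cahn reaction $p-p^3$ corresponds to $j=p^4/4$ and $L=1/\beta$. The constraint $|p|\leq1$ corresponds to $j=0$ on $[-1,1]$ and $j=\infty$ elsewhere. If a bound on $|p|$ is known, any locally Lipschitz reaction is covered after truncation.
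\end{remark}

The state space is the full product $\cH:=L^2(\Omega)\times L^2(\Gamma)$. We identify it with $L^2(\overline\Omega,\mathfrak m)$, where $d\mathfrak m=dx+\beta\,dS$, and write $(\cdot,\cdot)$ and $\|\cdot\|$ for its inner product and norm. Set
\[
\cV:=\{(u,p)\in H^1(\Omega)\times H^1(\Gamma):u|_\Gamma=p\},\qquad
\cE(U):=\int_\Omega|\nabla u|^2dx+\delta\int_\Gamma|\nabla_\Gamma p|^2dS,
\]
and let $\cE(\cdot,\cdot)$ be the associated bilinear form. Put $\mathcal J(U):=\int_\Gamma j(x,p)\,dS$. The functional $\varphi:=\frac12\cE+\mathcal J$, extended by $+\infty$ outside $\cV$, is convex and vanishes at $0$. It is lower semicontinuous on $\cH$, by weak compactness in $\cV$ and Fatou's lemma. We denote by $\cH_j$ the closure of $\{\varphi<\infty\}$ in $\cH$. If $j$ is finite and independent of $x$, then $\cH_j=\cH$.

Let $F:=(f,f_\Gamma/\beta)$ and $B(t,U):=(0,b(t,\cdot,p)/\beta)$. Given an interval $I=(t_-,t_+)\subset(0,T_0)$, a gain $0\leq\sigma\in L^\infty(I)$, a target $Z\in L^2(I;\cH)$ and $X\in\cH_j$, the \emph{nudged system} is
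\begin{equation}\label{eq:nudged}
\partial_tV+\partial\varphi(V)\ni F+B(t,V)+\sigma(t)(Z-V),\qquad V(t_-)=X .
\end{equation}
It has a unique solution
\[
V\in C(\overline I;\cH_j)\cap H^1_{\rm loc}((t_-,t_+];\cH),\qquad\varphi(V)\in L^1(I).
\]
For a prescribed right-hand side in $L^2(I;\cH)$ this is Brezis' theorem \cite[Th\'eor\`eme~3.6]{Brezis}, and the Lipschitz terms are added by Picard iteration. In particular $V\in L^2(I;\cV)$. For almost every $t$ and all $Y\in\cV$,
\begin{equation}\label{eq:vi}
(\partial_tV,Y-V)+\cE(V,Y-V)+\mathcal J(Y)-\mathcal J(V)\geq\big(F+B(t,V)+\sigma(Z-V),\,Y-V\big).
\end{equation}
A \emph{solution of} \eqref{eq:state} is a solution $U=(u,p)$ of \eqref{eq:nudged} on $(0,T_0)$ with $\sigma=0$. Taking $Y=U\pm(\theta,0)$ with $\theta\in C_c^\infty(\Omega)$ shows that $Pu=f$ in distributions, where $P:=\partial_t-\Delta$.

\paragraph{The data assimilation problem.} Let $\cO:=L^2(\omega\times(0,T_0))$. We are given $j,b,f,f_\Gamma$ and a possibly noisy measurement $h\in\cO$ of $u|_\omega$. We seek both components of $U(T_0)$, with no information on $U(0)\in\cH_j$.

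In this section $c,C$ denote positive constants that depend only on $\Omega$ and $\omega$.

\subsection{A Carleman estimate without boundary conditions}

The first estimate does not use the surface equation.

\begin{proposition}[Carleman estimate]\label{prop:carleman}
There is $C_0=C_0(\Omega,\omega)\geq1$ with the following property. Let $I$ be a bounded interval, let $\tau\geq C_0$, and let $\rho\in C^2(\overline I)$ be positive, with $|(\log\rho)'|\leq\tau^2/C_0$ and $|(\log\rho)''|\leq\tau^3/C_0$. If $W=(w,q)\in C^1_c(I;\cV)$ and $\Delta w\in C^1_c(I;L^2(\Omega))$, then
\begin{equation}\label{eq:carleman}
\int_I\rho\|W\|^2dt\leq C_0\int_I\rho\Big[\frac\kappa{\tau^2}\cE(W)+\frac1{\tau^4}\|\partial_tW\|^2
+\kappa e^{C_0\tau}\big(\|w\|_{L^2(\omega)}^2+\|Pw\|_{L^2(\Omega)}^2\big)\Big]dt .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: reduction to smooth functions.} Let $\mathsf H$ denote harmonic extension. By elliptic regularity, $w-\mathsf Hq\in C_c^1(I;H^2(\Omega))$. Put $q_n:=e^{\Delta_\Gamma/n}q$ and $w_n:=w-\mathsf Hq+\mathsf Hq_n$. Then $w_n\in C^1_c(I;H^2(\Omega))$, $\Delta w_n=\Delta w$, and $(w_n,q_n)\to W$ in $H^1(I;\cV)$. Moreover, all terms of \eqref{eq:carleman} are continuous on $H^1(I;H^2(\Omega))$. We may therefore assume $w\in C_c^\infty(\overline\Omega\times I)$.

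\emph{Step 2: the weight.} Fix a ball $\omega_0$ with $\overline{\omega_0}\subset\omega$. There is $\psi\in C^\infty(\overline\Omega)$ with $\psi>0$ in $\Omega$, $\psi=0$ on $\Gamma$, and $\nabla\psi\neq0$ on $\overline\Omega\setminus\omega_0$; see \cite[Lemma~1.1]{FI} and \cite[Lemma~2.68]{Coron}. Let $B_0$ bound the operator norm of $\nabla^2\psi$. Fix $\lambda\geq1$ with $2\lambda|\nabla\psi|^2\geq4B_0+2$ outside $\omega_0$, and put
\[
\phi:=e^{\lambda\psi},\qquad\vartheta:=(2B_0+1)\lambda\phi,\qquad\zeta:=\Delta\phi+\vartheta .
\]
Since $\nabla^2\phi=\lambda\phi\,(\lambda\nabla\psi\otimes\nabla\psi+\nabla^2\psi)$, we have
\begin{equation}\label{eq:convex}
2\nabla^2\phi+\vartheta\,\mathrm{Id}\geq\mathrm{Id}\ \text{ on }\overline\Omega,\qquad
2\nabla^2\phi(\nabla\phi,\nabla\phi)-\vartheta|\nabla\phi|^2\geq c\ \text{ on }\overline\Omega\setminus\omega_0 .
\end{equation}
Fix $0<r_0<\min_{\overline{\omega_0}}\psi$. For $0\leq r\leq r_0$, the set $\Omega_r:=\{\psi>r\}$ has smooth boundary $\Gamma_r:=\{\psi=r\}$. On $\Gamma_r$ we have $\nabla\phi=-an$, where $n$ is the outward normal and $c\leq a\leq C$. All constants below are uniform in $r$.

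\emph{Step 3: integration by parts on $\Omega_r$.} Write $\rho=e^{-2\gamma}$ and suppose that $|\gamma'|\leq\epsilon\tau^2$ and $|\gamma''|\leq\epsilon\tau^3$. For $v:=e^{\tau\phi-\gamma}w$ we have $e^{\tau\phi-\gamma}Pw=P_1v+P_2v-\tau\vartheta v$, where
\[
P_1v:=-\Delta v+(\gamma'-\tau^2|\nabla\phi|^2)v,\qquad
P_2v:=\partial_tv+2\tau\nabla\phi\cdot\nabla v+\tau\zeta v .
\]
Integration by parts gives
\begin{align*}
\int_I\!\int_{\Omega_r}P_1v\,P_2v
={}&\int_I\!\int_{\Omega_r}\Big[\tau\big(2\nabla^2\phi(\nabla v,\nabla v)+\vartheta|\nabla v|^2\big)
+\tau^3\big(2\nabla^2\phi(\nabla\phi,\nabla\phi)-\vartheta|\nabla\phi|^2\big)v^2\Big]\\
&+\int_I\!\int_{\Omega_r}\Big[\big(\tau\gamma'\vartheta-\tfrac12\gamma''\big)v^2+\tau v\,\nabla\zeta\cdot\nabla v\Big]\\
&+\int_I\!\int_{\Gamma_r}\Big[\tau a\big(|\partial_nv|^2-|\nabla_{\Gamma_r}v|^2+(\tau^2a^2-\gamma')v^2\big)
-\partial_nv\,(\partial_tv+\tau\zeta v)\Big].
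\end{align*}
The integrand in the second line is at least $-\tau|\nabla v|^2-C(\epsilon\tau^3+\tau)v^2$. In the third line,
\[
|\partial_nv\,(\partial_tv+\tau\zeta v)|\leq\tau a|\partial_nv|^2+C\tau^{-1}e^{2\tau\phi}\rho\,|\partial_tw|^2+C(\epsilon^2\tau^3+\tau)v^2 .
\]
Also $P_1v\,P_2v\leq e^{2\tau\phi}\rho\,|Pw|^2+C\tau^2v^2$. We use \eqref{eq:convex}, fix $\epsilon$ small and take $\tau$ large. This yields
\begin{multline*}
\tau^3\int_I\Big(\int_{\Omega_r}v^2+\int_{\Gamma_r}v^2\Big)\leq
C\int_I\!\int_{\Gamma_r}e^{2\tau\phi}\rho\,\big(\tau|\nabla_{\Gamma_r}w|^2+\tau^{-1}|\partial_tw|^2\big)\\
+C\tau^3\int_I\!\int_{\omega_0}v^2+C\int_I\!\int_{\Omega_r}e^{2\tau\phi}\rho\,|Pw|^2 .
\end{multline*}
The function $\phi$ is constant on $\Gamma_r$ and larger in $\Omega_r$. Dividing by the value of $\tau^3e^{2\tau\phi}$ on $\Gamma_r$, we obtain
\begin{multline}\label{eq:level}
\int_I\rho\Big(\int_{\Omega_r}w^2+\int_{\Gamma_r}w^2\Big)\leq
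C\int_I\rho\int_{\Gamma_r}\big(\tau^{-2}|\nabla_{\Gamma_r}w|^2+\tau^{-4}|\partial_tw|^2\big)\\
+Ce^{C\tau}\int_I\rho\,\big(\|w\|^2_{L^2(\omega)}+\|Pw\|^2_{L^2(\Omega)}\big).
\end{multline}

\emph{Step 4: conclusion.} Integrate \eqref{eq:level} over $r\in(0,r_0)$. Since $c\leq|\nabla\psi|\leq C$ on $\{\psi\leq r_0\}$, the coarea formula gives
\[
\int_I\rho\int_\Omega w^2\leq C\int_I\rho\int_\Omega\big(\tau^{-2}|\nabla w|^2+\tau^{-4}|\partial_tw|^2\big)
+Ce^{C\tau}\int_I\rho\,\big(\|w\|^2_{L^2(\omega)}+\|Pw\|^2_{L^2(\Omega)}\big).
\]
Add $\beta$ times \eqref{eq:level} with $r=0$. As $\beta\leq\kappa\delta$ and $1+\beta\leq\kappa$, this proves \eqref{eq:carleman}.
\end{proof}

\paragraph{Windows and weights.} A \emph{window} is an interval $I\subset(0,T_0)$ whose length $\ell$ satisfies $\ell\leq\kappa$ and $L\ell^2\leq\kappa$. When working on one window we shift time so that $I=(0,\ell)$. Let $M,N$ be parameters with
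\begin{equation}\label{eq:MN}
M\geq4(C_0+4),\qquad N\geq16C_0M .
\end{equation}
They will be fixed in Section~\ref{ssec:rec}. Put
\[
\tau:=\frac{N\kappa}\ell,\qquad s:=\tau^{-2},\qquad\mu:=\frac{4M\tau}\ell,\qquad\eta:=e^{-M\tau/4},
\]
and define two weights on $\overline I$ by
\[
\rho(t):=\exp\big(-M\tau(2t/\ell-1)^2-2Lt\big),\qquad m'+2Lm=\mu\rho,\quad m(0)=\eta .
\]
The definitions give
\begin{equation}\label{eq:param}
\tau\geq N,\quad\frac1\ell\leq\tau,\quad s\leq\frac\ell{16},\quad2L\leq\mu,\quad2L\ell\leq\tau,\quad
\frac{\kappa\mu}{\tau^2}=\frac{4M}N\leq\frac1{4C_0}.
\end{equation}
Hence $|(\log\rho)'|\leq2\mu$ and $|(\log\rho)''|=2\mu/\ell$, so Proposition~\ref{prop:carleman} applies to $\rho$. Since $\mu s\leq1/4$,
\begin{equation}\label{eq:rho}
\rho(t')\leq2\rho(t)\quad\text{and}\quad|\rho(t')-\rho(t)|\leq4\mu|t'-t|\,\rho(t)\qquad\text{if }|t'-t|\leq s .
\end{equation}
We also have
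\begin{equation}\label{eq:m}
m\geq\rho,\qquad m\geq\eta e^{-\tau},\qquad m(\ell)\geq e^{-\tau}.
\end{equation}
The first bound follows from $\rho'+2L\rho\leq\mu\rho$ and $\rho(0)\leq\eta$. The other two hold because $e^{2Lt}m$ is nondecreasing, equals $\eta$ at $t=0$, and is at least $e^{2Lt}\rho=1$ at $t=\ell/2$.

Write $\|W\|_\rho^2:=\int_I\rho\|W\|^2dt$, and let $\|\cdot\|_{I,\omega}$ be the norm of $L^2(\omega\times I)$. The quadratic form
\begin{equation}\label{eq:D}
\cD(W):=\int_0^\ell m\Big(\cE(W)+\frac{\|W\|^2}\ell\Big)dt+\tau^2\int_s^\ell\rho(t)\int_0^1\|W(t)-W(t-sy)\|^2\,dy\,dt
\end{equation}
is the square of an equivalent Hilbert norm on $L^2(I;\cV)$.

\begin{proposition}[Observability up to a small remainder]\label{prop:obs}
There is $C_1=C_1(\Omega,\omega)\geq1$, independent of $M,N$ subject to \eqref{eq:MN}, such that on any window every $W=(w,q)\in L^2(I;\cV)$ with $Pw=0$ satisfies
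\begin{equation}\label{eq:obs}
\|W\|_\rho^2\leq\frac{C_1\kappa}{\tau^2}\Big(\cD(W)+e^{C_1\tau}\|w\|_{I,\omega}^2\Big).
\end{equation}
\end{proposition}

\begin{proof}
Fix $0\leq\varsigma\in C_c^\infty(0,1)$ with integral one. For $s<t<\ell$ let $\widetilde W(t):=\int_0^1\varsigma(y)W(t-sy)\,dy$. This function is smooth with values in $\cV$, and $P\widetilde w=0$. Since
\[
s\,\partial_t\widetilde W(t)=\int_0^1\varsigma'(y)\big(W(t-sy)-W(t)\big)dy,
\]
the last term of \eqref{eq:D} gives
\[
\int_s^\ell\rho\,\big(\|W-\widetilde W\|^2+\tau^{-4}\|\partial_t\widetilde W\|^2\big)dt\leq C\tau^{-2}\cD(W).
\]
By Jensen's inequality, \eqref{eq:rho} and $\rho\leq\min(m,1)$,
\[
\int_s^\ell\rho\,\cE(\widetilde W)\,dt\leq2\cD(W),\qquad\int_s^\ell\rho\,\|\widetilde w\|^2_{L^2(\omega)}dt\leq\|w\|_{I,\omega}^2 .
\]
Choose $\chi\in C_c^\infty(\ell/16,15\ell/16)$ with $0\leq\chi\leq1$, $|\chi'|\leq C/\ell$, and $\chi=1$ on $[\ell/8,7\ell/8]$. Outside the latter interval, $\rho\leq e^{-M\tau/2}$. We apply \eqref{eq:carleman} to $\chi\widetilde W$ and use $P(\chi\widetilde w)=\chi'\widetilde w$. Together with the three bounds above, this gives
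\[
\|W\|_\rho^2\leq C\kappa\tau^{-2}\cD(W)+C\kappa e^{C_0\tau}\|w\|^2_{I,\omega}
+C\big(1+\kappa\ell^{-2}e^{C_0\tau}\big)e^{-M\tau/2}\int_0^\ell\|W\|^2dt .
\]
By \eqref{eq:m}, $\int_0^\ell\|W\|^2dt\leq\ell e^{(1+M/4)\tau}\cD(W)$. Since $\ell\leq\kappa$ and $1/\ell\leq\tau$, the last term is at most
\[
C\kappa\tau e^{(C_0+1-M/4)\tau}\cD(W)\leq C\kappa\tau e^{-3\tau}\cD(W)\leq C\kappa\tau^{-2}\cD(W).
\]
Finally $e^{C_0\tau}\leq\tau^{-2}e^{(C_0+2)\tau}$, and \eqref{eq:obs} follows.
\end{proof}

\subsection{Time increments for the nudged system}

To use \eqref{eq:obs} we must bound $\cD$ on differences of solutions. The next lemma is the only estimate in which the reaction enters.

\begin{lemma}[Differences of solutions]\label{lem:diff}
Let $V^1,V^2$ solve \eqref{eq:nudged} on $I=(0,\ell)$ with the same gain $\sigma$ and with targets $Z^1,Z^2$. Put
\[
W:=V^1-V^2,\qquad E:=Z^1-Z^2,\qquad G:=LW+\sigma(E-W).
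\]
Then, for almost every $t\in I$,
\begin{equation}\label{eq:energy}
\tfrac12\tfrac d{dt}\|W\|^2+\cE(W)\leq(G,W),
\end{equation}
and, for all $0<r<t$,
\begin{multline}\label{eq:incr}
\tfrac12\|W(t)-W(t-r)\|^2\leq\|W(t-r)\|^2-\|W(t)\|^2\\
+2\int_{t-r}^t\Big(\cE(W(t'))^{1/2}\,\cE(W(t))^{1/2}+\|G(t')\|\,\|W(t)\|\Big)dt'.
\end{multline}
\end{lemma}

\begin{proof}
Fix a time at which \eqref{eq:vi} holds for both solutions. Let $\Theta\in\cV$ take its values between $0$ and $W$, $\mathfrak m$-almost everywhere. Convexity of $j(x,\cdot)$ gives
\[
\mathcal J(V^1-\Theta)+\mathcal J(V^2+\Theta)\leq\mathcal J(V^1)+\mathcal J(V^2)<\infty .
\]
By (H2) and $W\Theta\geq0$, we have $(B(t,V^1)-B(t,V^2),\Theta)\leq L(W,\Theta)$. Take $Y=V^1-\Theta$ in \eqref{eq:vi} for $V^1$, take $Y=V^2+\Theta$ in \eqref{eq:vi} for $V^2$, and add. The result is
\begin{equation}\label{eq:between}
(\partial_tW,\Theta)+\cE(W,\Theta)\leq(G,\Theta).
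\end{equation}
By homogeneity, \eqref{eq:between} also holds for positive multiples of such $\Theta$. The choice $\Theta=W$ gives \eqref{eq:energy}.

Now fix $t$ such that $\Psi:=W(t)$ belongs to $\cV$. For $\epsilon>0$ and $y,z\in\R$, define
\[
\theta_\epsilon(y,z):=\min(y^+/\epsilon,z^+)-\min(y^-/\epsilon,z^-),\qquad
\Pi_\epsilon(y,z):=\int_0^y\theta_\epsilon(y',z)\,dy'.
\]
Then $|\theta_\epsilon|\leq|z|$, and $\epsilon\theta_\epsilon$ lies between $0$ and $y$. Also $|\Pi_\epsilon|\leq|yz|$, and $\Pi_\epsilon\to(yz)^+$ as $\epsilon\to0$.

Lattice operations preserve $H^1$ and commute with traces. Thus $\Theta_\epsilon(t'):=\theta_\epsilon(W(t'),\Psi)$ is admissible in \eqref{eq:between} for almost every $t'$. At almost every point of $\Omega$, and of $\Gamma$, its gradient is one of $0$, $\nabla W(t')/\epsilon$ and $\nabla\Psi$. The first two cases contribute nonnegative terms to $\cE(W,\Theta_\epsilon)$, so
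\[
\cE(W,\Theta_\epsilon)\geq-\cE(W)^{1/2}\cE(\Psi)^{1/2}.
\]
The chain rule in $H^1(t-r,t;\cH)$ and \eqref{eq:between} now give
\[
\frac d{dt'}\int\Pi_\epsilon(W(t'),\Psi)\,d\mathfrak m=(\partial_tW,\Theta_\epsilon)\leq\cE(W)^{1/2}\cE(\Psi)^{1/2}+\|G\|\,\|\Psi\| .
\]
Integrate over $(t-r,t)$ and let $\epsilon\to0$. By dominated convergence,
\begin{equation}\label{eq:kato}
\int\Big(\Psi^2-\big(W(t-r)\Psi\big)^+\Big)d\mathfrak m\leq\int_{t-r}^t\Big(\cE(W)^{1/2}\cE(\Psi)^{1/2}+\|G\|\,\|\Psi\|\Big)dt'.
\end{equation}
For real $y,z$, separating the cases $yz\geq0$ and $yz<0$ shows that
\[
\tfrac12(y-z)^2\leq y^2+z^2-2(yz)^+=y^2-z^2+2\big(z^2-(yz)^+\big).
\]
Apply this with $y=W(t-r)$ and $z=\Psi$, integrate, and use \eqref{eq:kato} to obtain \eqref{eq:incr}.
\end{proof}

\paragraph{The forecast step.} On a window, let $\mathcal S(X,Z)$ be the solution of \eqref{eq:nudged} with initial datum $X$, target $Z$ and gain $\sigma:=\mu\rho/m$. By \eqref{eq:m}, $0\leq\sigma\leq\mu$.

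\begin{proposition}[Forecast estimate]\label{prop:forecast}
There is an absolute constant $C_2\geq1$ such that $W:=\mathcal S(X^1,Z^1)-\mathcal S(X^2,Z^2)$ satisfies
\[
\|W(\ell)\|^2\leq e^\tau\cQ,\qquad\cD(W)\leq C_2\cQ,\qquad
\text{where }\ \cQ:=\eta\|X^1-X^2\|^2+\mu\|Z^1-Z^2\|_\rho^2 .
\]
\end{proposition}

\begin{proof}
We use the notation of Lemma~\ref{lem:diff}. By \eqref{eq:energy} and the equation for $m$,
\[
\frac d{dt}\big(m\|W\|^2\big)+2m\,\cE(W)\leq\mu\rho\big(\|W\|^2+2(E-W,W)\big)=\mu\rho\big(\|E\|^2-\|E-W\|^2\big).
\]
Hence
\begin{equation}\label{eq:three}
\sup_{\overline I}m\|W\|^2\leq\cQ,\qquad2\int_Im\,\cE(W)\,dt\leq\cQ,\qquad\mu\|E-W\|_\rho^2\leq\cQ .
\end{equation}
With \eqref{eq:m}, this bounds $\|W(\ell)\|$ and the first integral in \eqref{eq:D}. As $\|G\|\leq\mu(\|W\|+\|E-W\|)$, it also gives
\begin{equation}\label{eq:two}
\mu\|W\|_\rho^2\leq4\cQ,\qquad\mu^{-1}\|G\|_\rho^2\leq10\cQ .
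\end{equation}

Let $0<r\leq s$. Multiply \eqref{eq:incr} by $\rho(t)$ and integrate over $(r,\ell)$. By \eqref{eq:rho}, \eqref{eq:three} and \eqref{eq:two},
\begin{multline*}
\int_r^\ell\rho(t)\big(\|W(t-r)\|^2-\|W(t)\|^2\big)dt\\
\leq\int_0^r\rho(t+r)\|W(t)\|^2dt+\int_r^{\ell-r}\big(\rho(t+r)-\rho(t)\big)\|W(t)\|^2dt\leq18\,r\cQ .
\end{multline*}
The second line of \eqref{eq:incr} is at most
\[
\int_{t-r}^t\big(\cE(W)+\mu^{-1}\|G\|^2\big)dt'+r\big(\cE(W(t))+\mu\|W(t)\|^2\big).
\]
By the same bounds and Fubini's theorem, its integral against $\rho$ is at most $26\,r\cQ$. Therefore
\[
\int_r^\ell\rho(t)\|W(t)-W(t-r)\|^2dt\leq88\,r\cQ .
\]
Taking $r=sy$ and using $\tau^2s=1$ bounds the second integral in \eqref{eq:D}.
\end{proof}

\subsection{Reconstruction formula and the operator \texorpdfstring{$\cR$}{R}}\label{ssec:rec}

The constants $C_0,C_1,C_2$ do not depend on $M$ and $N$. We may thus fix
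\begin{equation}\label{eq:choice}
A:=C_1+2,\qquad M:=\max\{4(C_0+4),\,8(A+2)\},\qquad N:=M\max\{16C_0,\,8C_1C_2\}.
\end{equation}
These numbers depend only on $\Omega$ and $\omega$, and they satisfy \eqref{eq:MN}.

\paragraph{The correction step.} On a window $I$, let $\mathcal Z$ be the set of $Z\in L^2(I;\cV)$ whose bulk component satisfies $Pz=f$. No surface equation is imposed. This is a closed affine subspace, and it contains the restrictions to $I$ of all solutions of \eqref{eq:state}. For $V\in L^2(I;\cV)$ and $h\in\cO$, define
\begin{equation}\label{eq:corr}
\mathcal P(V,h):=\operatorname*{argmin}_{Z\in\mathcal Z}\Big\{\cD(Z-V)+e^{C_1\tau}\|z-h\|^2_{I,\omega}\Big\}.
\end{equation}
This linear least-squares problem has a unique solution. It depends on the reaction only through the number $L$ in the weights.

Let $T_*:=\min\{T_0,\kappa,\sqrt{\kappa/L}\}$, where the last entry is omitted if $L=0$. For $i\geq0$ set
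\[
t_i:=T_0-T_*+2^{-i}T_*,\qquad I_i:=(t_{i+1},t_i).
\]
Each $I_i$ is a window. Its parameter $\tau$ equals $\tau_i=2^i\tau_0$, where
\begin{equation}\label{eq:tau0}
\tau_0=\frac{2N\kappa}{T_*}\leq2N\Big(1+\frac\kappa{T_0}+\sqrt{\kappa L}\Big).
\end{equation}

\begin{algorithm}[Forecast and correction]\label{alg:main}
Let $h\in\cO$. For a window $I$ and $X\in\cH_j$, define $\cF_I(X,h)\in\cH_j$ as follows.
\begin{enumerate}
\item Let $Z_0$ solve \eqref{eq:nudged} on $I$ with $\sigma=0$ and initial datum $X$.
\item With $J:=\lceil M\tau\rceil$, compute $Z_{k+1}:=\mathcal P(\mathcal S(X,Z_k),h)$ for $k=0,\dots,J-1$.
\item Let $\cF_I(X,h)$ be the value of $\mathcal S(X,Z_J)$ at the right endpoint of $I$.
\end{enumerate}
For $n\geq1$, start from $X_n:=0$, compute $X_i:=\cF_{I_i}(X_{i+1},h)$ for $i=n-1,\dots,0$, and return $\cR_n(h):=X_0$.
\end{algorithm}

\begin{lemma}[One window]\label{lem:window}
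Let $I=(t_-,t_+)$ be a window. Every solution $U$ of \eqref{eq:state} satisfies $\cF_I(U(t_-),u|_\omega)=U(t_+)$. For all $X^1,X^2\in\cH_j$ and $h^1,h^2\in\cO$,
\begin{equation}\label{eq:window}
\|\cF_I(X^1,h^1)-\cF_I(X^2,h^2)\|\leq e^{-A\tau}\|X^1-X^2\|+e^{(A-1)\tau}\|h^1-h^2\|_{I,\omega}.
\end{equation}
\end{lemma}

\begin{proof}
If $X=U(t_-)$ and $h=u|_\omega$, uniqueness for \eqref{eq:nudged} gives $Z_0=U$ and $\mathcal S(X,U)=U$. Also $\mathcal P(U,h)=U$, because the functional in \eqref{eq:corr} vanishes there. All iterates thus equal $U$, which proves the first claim.

For the second claim, put $e_X:=\|X^1-X^2\|$ and $e_h:=\|h^1-h^2\|_{I,\omega}$. Let $Z_k^1,Z_k^2$ be the two sequences of iterates, and let
\[
\cQ_k:=\eta e_X^2+\mu\|Z_k^1-Z_k^2\|_\rho^2 .
\]
Equip $L^2(I;\cV)\times L^2(\omega\times I)$ with the squared norm $\cD(V)+e^{C_1\tau}\|h\|^2_{I,\omega}$. Then \eqref{eq:corr} is the orthogonal projection of $(V,h)$ onto the closed affine subspace $\{(Z,z|_\omega):Z\in\mathcal Z\}$. Projections do not increase distances. By Proposition~\ref{prop:forecast}, the difference $W:=Z^1_{k+1}-Z^2_{k+1}$ therefore satisfies
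\[
\cD(W)+e^{C_1\tau}\|w\|_{I,\omega}^2\leq C_2\cQ_k+e^{C_1\tau}e_h^2 .
\]
It also satisfies $Pw=0$. By \eqref{eq:obs}, \eqref{eq:param} and \eqref{eq:choice},
\[
\mu\|W\|_\rho^2\leq\frac{4C_1M}N\big(C_2\cQ_k+e^{C_1\tau}e_h^2\big)\leq\tfrac12\cQ_k+\tfrac12e^{C_1\tau}e_h^2 .
\]
Thus $\cQ_{k+1}\leq\frac12\cQ_k+\eta e_X^2+\frac12e^{C_1\tau}e_h^2$, and so
\[
\cQ_J\leq2^{-J}\cQ_0+2\eta e_X^2+e^{C_1\tau}e_h^2 .
\]
By \eqref{eq:energy} with $\sigma=0$, $\|Z_0^1(t)-Z_0^2(t)\|\leq e^{Lt}e_X$ in shifted time. Since $\rho\leq e^{-2Lt}$ and $\mu\ell=4M\tau$, we get $\cQ_0\leq(1+4M\tau)e_X^2$. As $M\tau\geq20$, we have $2^{-J}(1+4M\tau)\leq\eta$. Proposition~\ref{prop:forecast} now gives
\[
\|\cF_I(X^1,h^1)-\cF_I(X^2,h^2)\|^2\leq e^\tau\cQ_J\leq3e^{(1-M/4)\tau}e_X^2+e^{(C_1+1)\tau}e_h^2 .
\]
By \eqref{eq:choice}, this implies \eqref{eq:window}.
\end{proof}

We can now state and prove the main result.

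\begin{theorem}[Global reconstruction]\label{thm:main}
Assume the setting of Section~\ref{ssec:setting}, with $\beta>0$, $0<\delta\leq1$ and \textup{(H1)--(H2)}. There is a constant $C$, depending only on $\Omega$ and $\omega$, such that the following holds with $\kappa=1+\beta/\delta$ and $K=\exp\big(C(1+\kappa/T_0+\sqrt{\kappa L})\big)$.
\begin{enumerate}
\item[\textup{(i)}] The maps $\cR_n:\cO\to\cH$ are $K$-Lipschitz. They converge, uniformly on bounded sets, to a $K$-Lipschitz map $\cR:\cO\to\cH$.

\item[\textup{(ii)}] Every solution $U=(u,p)$ of \eqref{eq:state} satisfies
\begin{equation}\label{eq:formula}
U(T_0)=\cR(u|_\omega).
\end{equation}
In particular, any two solutions satisfy
\begin{equation}\label{eq:stab}
\|U^1(T_0)-U^2(T_0)\|\leq K\|u^1-u^2\|_{\cO}.
\end{equation}

\item[\textup{(iii)}] For $0<\varepsilon<1$, let $n\geq1$ be the smallest integer with $e^{-A(\tau_n-\tau_0)}\leq\varepsilon$. Evaluating $\cR_n$ requires at most $C\log(K/\varepsilon)$ solves of \eqref{eq:nudged} and \eqref{eq:corr}. For every solution $U$ and every $h\in\cO$,
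\begin{equation}\label{eq:error}
\|\cR_n(h)-U(T_0)\|\leq K\|h-u\|_{\cO}+\varepsilon\max_{0\leq t\leq T_0}\|U(t)\| .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $K_0:=e^{A\tau_0}$. By \eqref{eq:tau0}, $K_0\leq K$ if $C\geq2AN$. Let $\mathcal G_n(X,h)$ be the output of Algorithm~\ref{alg:main} when it starts from $X_n=X$, so that $\cR_n(h)=\mathcal G_n(0,h)$. We iterate \eqref{eq:window} and use $\tau_0+\dots+\tau_{i-1}=\tau_i-\tau_0$. The total coefficient of $\|h^1-h^2\|_{\cO}$ is
\[
\sum_{i<n}e^{-A(\tau_i-\tau_0)}e^{(A-1)\tau_i}=K_0\sum_{i<n}e^{-\tau_i}\leq K_0 .
\]
Hence
\begin{equation}\label{eq:chain}
\|\mathcal G_n(X^1,h^1)-\mathcal G_n(X^2,h^2)\|\leq e^{-A(\tau_n-\tau_0)}\|X^1-X^2\|+K_0\|h^1-h^2\|_{\cO}.
\end{equation}
In particular, $\cR_n$ is $K_0$-Lipschitz. For a solution $U$, Lemma~\ref{lem:window} gives $\mathcal G_n(U(t_n),u|_\omega)=U(T_0)$. Therefore
\begin{equation}\label{eq:errn}
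\|\cR_n(h)-U(T_0)\|\leq K_0\|h-u\|_{\cO}+e^{-A(\tau_n-\tau_0)}\|U(t_n)\| .
\end{equation}

\emph{(i)} Fix one solution $U$. Comparing with it in Lemma~\ref{lem:window} gives
\[
\|\cF_{I_n}(0,h)\|\leq2\max_t\|U(t)\|+e^{(A-1)\tau_n}\|h-u\|_{\cO}.
\]
Since $\cR_{n+1}(h)=\mathcal G_n(\cF_{I_n}(0,h),h)$, estimate \eqref{eq:chain} yields
\[
\|\cR_{n+1}(h)-\cR_n(h)\|\leq K_0e^{-\tau_n}\big(2\max_t\|U(t)\|+\|h-u\|_{\cO}\big).
\]
The right-hand side is summable, uniformly for $h$ in bounded sets. The limit inherits the Lipschitz bound.

\emph{(ii)} Take $h=u|_\omega$ in \eqref{eq:errn} and let $n\to\infty$. This gives \eqref{eq:formula}, and \eqref{eq:stab} follows from (i).

\emph{(iii)} Estimate \eqref{eq:error} follows from \eqref{eq:errn}. The window $I_i$ requires $2\lceil M\tau_i\rceil+2\leq3M\tau_i$ solves, so the total is at most $3M\tau_n=6M\tau_{n-1}$. Minimality of $n$ gives $A\tau_{n-1}\leq\log(K_0/\varepsilon)$, and this bound is also true when $n=1$. It suffices to take $C\geq\max\{2AN,6M\}$.
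\end{proof}

\begin{remark}
For the Allen--Cahn system of \cite[Section~5]{RG} we have $\delta=1$, $L=1/\beta$ and $\cH_j=\cH$. Theorem~\ref{thm:main} then applies to all $L^2$ initial data and all $T_0>0$, and $K$ depends only on $\Omega,\omega,\beta,T_0$.
\end{remark}

\subsection{Tikhonov penalization and the linear case}

For $X\in\cH_j$, let $U^X=(u^X,p^X)$ be the solution of \eqref{eq:state} with initial datum $X$. Given $h\in\cO$ and $\alpha>0$, set
\[
T_\alpha(X):=\|u^X-h\|_{\cO}^2+\alpha\|X\|^2 .
\]
When $j=0$ and $b=c(t,x)p$, we also consider the adjoint system for $\Xi=(\xi,\pi)$ with control $g\in\cO$:
\begin{equation}\label{eq:adjoint}
-\partial_t\xi-\Delta\xi=-g\mathbf 1_\omega,\quad
-\beta\partial_t\pi+\partial_n\xi-\delta\Delta_\Gamma\pi=c\pi,\quad
\xi|_\Gamma=\pi,\quad\Xi(T_0)=\Phi_0 .
\end{equation}

\begin{theorem}[Penalized reconstruction]\label{thm:pen}
Under the assumptions of Theorem~\ref{thm:main}, the following holds.
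\begin{enumerate}
\item[\textup{(i)}] If $\epsilon\geq0$ and $T_\alpha(X)\leq\inf_{\cH_j}T_\alpha+\epsilon^2$, then every solution $U$ of \eqref{eq:state} satisfies
\begin{equation}\label{eq:pen}
\|U^X(T_0)-U(T_0)\|\leq K\big(2\|h-u\|_{\cO}+\alpha^{1/2}\|U(0)\|+\epsilon\big).
\end{equation}

\item[\textup{(ii)}] Let $j=0$ and $b=c(t,x)p$, with $c$ real, bounded and $c\leq\beta L$. For each $\Phi_0\in\cH$ there is $g$ with $\|g\|_{\cO}\leq K\|\Phi_0\|$ and $\Xi(0)=0$. Every solution of \eqref{eq:state} then satisfies
\begin{equation}\label{eq:repr}
(U(T_0),\Phi_0)=\int_0^{T_0}\Big(\int_\omega ug\,dx+\int_\Omega f\xi\,dx+\int_\Gamma f_\Gamma\pi\,dS\Big)dt .
\end{equation}

\item[\textup{(iii)}] Let $j=b=0$ and $\delta=1$. The penalized reconstruction $R_\alpha$ of \cite[Theorem~2.11]{RG} equals $U^{X_\alpha}(T_0)$, where $X_\alpha$ minimizes $T_\alpha$. It therefore satisfies \eqref{eq:pen} with $\epsilon=0$.
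\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i)} From $T_\alpha(X)\leq T_\alpha(U(0))+\epsilon^2$ we get $\|u^X-h\|_{\cO}\leq\|h-u\|_{\cO}+\alpha^{1/2}\|U(0)\|+\epsilon$. Now use the triangle inequality and \eqref{eq:stab}.

\emph{(ii)} Let $OX\in\cO$ and $SX\in\cH$ be the observation and the final state of the source-free solution with initial datum $X$. By \eqref{eq:stab}, $OX\mapsto(SX,\Phi_0)$ is a well-defined linear functional on the range of $O$, of norm at most $K\|\Phi_0\|$. Represent it by $g\in\cO$ with the same bound. For any control, pairing \eqref{eq:state} with \eqref{eq:adjoint} shows that the right-hand side of \eqref{eq:repr} equals
\[
(U(T_0),\Phi_0)-(U(0),\Xi(0)).
\]
For our $g$ and source-free solutions, this gives $(X,\Xi(0))=0$ for all $X\in\cH$. Hence $\Xi(0)=0$, and \eqref{eq:repr} follows.

\emph{(iii)} Here $S$ is self-adjoint. In \cite{RG}, $(R_\alpha,\Phi_0)$ is the right-hand side of \eqref{eq:repr} with $h$ in place of $u$ and with the control $g_\alpha=O(\alpha+O^*O)^{-1}S\Phi_0$. Apply the pairing identity above to the solution $U^0$ with zero initial datum. It gives
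\[
(R_\alpha,\Phi_0)=(U^0(T_0),\Phi_0)+(h-u^0,g_\alpha)_{\cO}.
\]
Thus $R_\alpha=U^0(T_0)+SX_\alpha$ with $X_\alpha=(\alpha+O^*O)^{-1}O^*(h-u^0)$, which is the minimizer of $T_\alpha$.
\end{proof}

\begin{remark}
For one fixed linear system, the rate $\alpha^{1/2}$ also follows from \cite{MMS} by the same argument. What is new in Theorem~\ref{thm:pen} is that a single constant $K$ serves for all reactions satisfying \textup{(H1)--(H2)}. In particular, the bound on $g$ does not depend on the negative part of $c$.
\end{remark}

\section{Optimality and the role of the scalar structure}\label{sec:sharp}

\subsection{Dependence on the time horizon and the growth rate}

\begin{proposition}\label{prop:lower}
Let $\overline\omega\subset\Omega$, $T_0\leq1$, $j=0$, $f=0$ and $f_\Gamma=0$. Suppose that \eqref{eq:stab} holds with a constant $K'$ both for $b=0$ and for $b=\beta Lp$. Then
\[
K'\geq c\exp\big(c\,(1/T_0+\sqrt L)\big),\qquad c=c(\Omega,\omega,\beta)>0 .
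\]
\end{proposition}

\begin{proof}
We use the classical exponential weight method of Agmon and Davies. Let $\mathsf d:=\operatorname{dist}(\cdot,\Gamma)$, $d_0:=\inf_\omega\mathsf d>0$ and $c_1:=\beta|\Gamma|/(|\Omega|+\beta|\Gamma|)$. Let $b=\beta L'p$ with $L'\in\{0,L\}$, and let $\nu>0$. Test the equation with $e^{2\nu\mathsf d}U\in\cV$. Since $|\nabla\mathsf d|\leq1$ and $\mathsf d=0$ on $\Gamma$,
\begin{equation}\label{eq:agmon}
\tfrac12\tfrac d{dt}\|e^{\nu\mathsf d}U\|^2\leq\nu^2\|e^{\nu\mathsf d}U\|^2+L'\|U\|^2 .
\end{equation}

First take $L'=0$, $U(0)=(0,1)$ and $\nu=d_0/(2T_0)$. Then \eqref{eq:agmon} gives $\|u\|_{\cO}\leq e^{-d_0^2/(4T_0)}\|U(0)\|$. Conservation of $\int U\,d\mathfrak m$ gives $\|U(T_0)\|^2\geq c_1\|U(0)\|^2$. Hence
\[
K'\geq c_1^{1/2}e^{d_0^2/(4T_0)}.
\]
This proves the claim when $L\leq1$.

Next take $L'=L\geq1$. The embedding $\cV\subset\cH$ is compact, so the quotient $\big(\beta L\|p\|^2_{L^2(\Gamma)}-\cE(U)\big)/\|U\|^2$ attains its maximum $\lambda$ at some $\Phi\in\cV$. Testing with a constant shows that $\lambda\geq c_1L$. The function $U=e^{\lambda t}\Phi$ is a solution. With $\nu^2=\lambda/2$, inequality \eqref{eq:agmon} gives $\|e^{\nu\mathsf d}\Phi\|^2\leq(2L/\lambda)\|\Phi\|^2$. It follows that $\|u\|_{\cO}^2\leq L\lambda^{-2}e^{-2\nu d_0}\|U(T_0)\|^2$, and so
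\[
K'\geq c_1e^{d_0\sqrt{c_1L/2}}.
\]
The geometric mean of the two lower bounds proves the claim.
\end{proof}

\subsection{Failure for two-component systems}

The Carleman estimate and the energy inequality \eqref{eq:energy} remain true for vector-valued unknowns. The proof of \eqref{eq:incr}, however, uses the order of $\R$. The next example shows that the first two tools alone cannot give \eqref{eq:stab}. Identify $\R^2$ with $\mathbb C$. A reaction $b(p)=cp$ with $\operatorname{Re}c\leq0$ then satisfies the vector form of (H2) with $L=0$.

\begin{proposition}\label{prop:system}
Let $\Omega$ be the unit ball of $\R^3$, $\omega=\{|x|<1/2\}$ and $T_0<\beta/4$. Consider the nonzero complex solutions of \eqref{eq:state} with $j=0$, zero sources and $b=cp$, where $c$ ranges over the complex constants with $\operatorname{Re}c\leq0$. On this family the ratio $\|U(T_0)\|/\|u\|_{\cO}$ is unbounded.
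\end{proposition}

\begin{proof}
For large $a>0$ let $z:=a+i\sqrt{a^2+2a/\beta}$, so that $\operatorname{Re}z^2=-2a/\beta$. Put
\[
u(t,x):=e^{z^2t}\,\frac{\sinh(z|x|)}{|x|\sinh z},\qquad p(t):=e^{z^2t}.
\]
Then $Pu=0$ and $u|_\Gamma=p$. The surface equation holds with $c=\beta z^2+z\coth z-1$. As $a\to\infty$, we have $\operatorname{Re}c=-a-1+o(1)<0$. The surface component gives $\|U(T_0)\|\geq(4\pi\beta)^{1/2}e^{-2aT_0/\beta}$. On $\omega$ we have $|u|\leq e^{a/2}/(|x|\sinh a)$, so $\|u\|_{\cO}=O(e^{-a/2})$. Since $2T_0/\beta<1/2$, the ratio tends to infinity.
\end{proof}

\section{Conclusions and outlook}

For the scalar system \eqref{eq:state} on a smooth domain, under (H1)--(H2), the final state is a globally Lipschitz function of the interior observation. Algorithm~\ref{alg:main} computes this function from a zero initial guess. Both its stability bound and its number of steps depend on the surface reaction only through the one-sided rate $L$. Three questions are left open.
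\begin{itemize}
\item \emph{Discretization.} Theorem~\ref{thm:main}(iii) counts exact solves of continuous problems, and the parameters \eqref{eq:choice} come from a Carleman constant that we have not evaluated. We have not analyzed or tested a discrete scheme.
\item \emph{Reactions in the bulk.} Proposition~\ref{prop:obs} uses the fact that smoothing in time commutes with $P$. A nonlinear bulk term would need a further argument.
\item \emph{Systems.} Proposition~\ref{prop:system} rules out a uniform small-time result for general monotone systems. It would be useful to know which couplings admit a substitute for \eqref{eq:incr}.
\end{itemize}

\end{document}
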